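\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\title{An Elementary Proof of the Neural-Network Convergence Rate\\ for Current-Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With current-status data, one learns only whether an event preceded a single examination. Wu and Zhou obtained a convergence rate for the neural-network sieve maximum likelihood estimator of the conditional distribution of the event time. This paper gives a short proof of their theorem from first principles. One exponential moment replaces the empirical-process argument, and the network approximation theorem that they cite is replaced by a direct construction with a bounded number of multiplications. The proof also gives the rate in mean square.
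\end{abstract}

\section{Introduction}

In a current-status study, a subject with covariates $X$ is seen once, at time $Z$, and the event time $Y$ is recorded only through $B=I(Y<Z)$ \citep{sun}. Estimating the conditional distribution function
\[
g_0(z,x)=P(Y<z\mid X=x)
\]
is then a binary regression problem.

\citet{wu} estimate $g_0$ by maximizing the likelihood over rectified linear unit (ReLU) networks. For H\"older smoothness $\beta$ in dimension $d$, they obtain the rate $\{(\log n)^4/n\}^{\beta/(2\beta+d)}$. Their proof uses a localized entropy integral, a maximal inequality and peeling, together with approximation and covering bounds quoted from \citet{sh}. The related analysis of binary regression by \citet{yara} also rests on empirical-process theory. The present paper proves the theorem, including both network bounds, with no tool beyond Taylor's formula and the inequalities of Jensen and Markov.

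There are two simplifications. First, the square root of the likelihood ratio has expectation at most $\exp(-n\times\text{squared error}/4)$. A single finite cover therefore suffices, without localization, chaining or peeling. Second, we average Taylor polynomials over a random rounding of the input. A network computes the rounding probabilities exactly, and the average needs only a bounded number of products. By comparison, \citet{sh} uses a multiplication network at every grid point, and \citet{nakada} cut off local approximations and sort the cells into separated groups. The constructions of \citet{lu} and \citet{nagler}, which aim at sharper bounds, use bit extraction and a correction near cell boundaries.

The devices used below have earlier sources, and the contribution is their combination into a short, complete proof. The likelihood argument is that of \citet{barron}; see also \citet{zhang} and \citet{brinda}. The closest approximation argument is due to \citet{yz}, who observed that the Taylor polynomial need be evaluated only once in the network. Our rounding probabilities are the spike functions of \citet{y18}, also used by \citet{pan}. Reading them as probabilities, as in the extension of \citet{lovasz}, removes the need for a triangulation. Our squaring network is a telescoping form of the sawtooth construction of \citet{y17}, of which \citet{petersen} gave a version of bounded depth. The cover comes from rounding parameters, as in \citet[Lemma~5]{sh}. No result of these papers is assumed.

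Section~\ref{sec:method} defines the estimator. Section~\ref{sec:rate} contains the theorem and its proof.

\section{Sieve Estimation under Current-Status Observation}
\label{sec:method}

We observe $n$ independent copies $(B_i,W_i)$ of $(B,W)$, where $W=(Z,X)$ has an arbitrary law $P_W$ on $[0,1]^d$. The times $Y$ and $Z$ are taken to be independent given $X$, so that $P(B=1\mid W)=g_0(W)$. Put
\[
M_n(g)=\frac1n\sum_{i=1}^n\bigl[B_i\log g(W_i)+(1-B_i)\log\{1-g(W_i)\}\bigr],
\qquad
d^2(g,g_0)=\int(g-g_0)^2\,dP_W .
\]

A ReLU network of depth $D$ is a composition of $D+1$ affine maps, with $t_+=\max(t,0)$ applied coordinatewise after each map but the last. Its parameters are the weights and biases of these maps. Its width is the largest number of units in a hidden layer. Let $\mathcal H_n$ be the class of networks $h:[0,1]^d\to[-F,F]$ with depth $D_n$, width at most $p_n$, and at most $s_n$ nonzero parameters, all in $[-1,1]$. Here $F$ is fixed and, for a complexity parameter $V_n\le n$ tending to infinity,
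\begin{equation}\label{eq:class}
D_n\asymp\log V_n,\qquad p_n\asymp V_n,\qquad V_n\lesssim s_n\lesssim V_n\log V_n .
\end{equation}
\citet{wu} state the depth condition and leave the rest of the architecture to Theorem~5 of \citet{sh}, whose width and sparsity bounds have orders $V_n$ and $V_n\log V_n$. We allow arbitrary positive constants in \eqref{eq:class}. The last affine map may be required to have zero bias without affecting the proof.

For a fixed $\epsilon\in(0,1/4)$, let
\[
G(u)=\epsilon+\frac{1-2\epsilon}{1+e^{-u}},\qquad g_h=G\circ h .
\]
The estimator is $\widehat g_n=g_{\widehat h_n}$, where $\widehat h_n$ is a measurable maximizer of $M_n(g_h)$ over $\mathcal H_n$.

As usual, $\mathcal H^\beta([0,1]^d)$ denotes the functions with continuous derivatives up to order $k=\lceil\beta\rceil-1$ whose derivatives of order $k$ are H\"older continuous with exponent $\beta-k$.

\section{Convergence Rate}
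\label{sec:rate}

The second assertion below is Theorem~1 of \citet{wu}, with the choice of $V_n$ made in their proof. The condition $F\ge\|h_0\|_\infty$ is implicit there, since $\mathcal H_n$ must approximate $h_0$ uniformly.

\begin{thm}\label{thm}
Suppose that $2\epsilon<g_0<1-2\epsilon$ on $[0,1]^d$, that
\[
h_0=\log\frac{g_0-\epsilon}{1-\epsilon-g_0}\in\mathcal H^\beta([0,1]^d)
\]
for some $\beta>0$, and that $F\ge\|h_0\|_\infty$. Then
\begin{equation}\label{eq:risk}
E\,d^2(\widehat g_n,g_0)\lesssim V_n^{-2\beta/d}+\frac{V_n(\log n)^3}{n}.
\end{equation}
In particular, for $V_n\asymp\{n/(\log n)^4\}^{d/(2\beta+d)}$,
\[
d(\widehat g_n,g_0)=O_p\bigl\{n^{-\beta/(2\beta+d)}(\log n)^{4\beta/(2\beta+d)}\bigr\},
\]
which is $o_p(n^{-1/4})$ if $\beta>d/2$.
\end{thm}

\noindent{\em Proof.}
We bound the risk by an approximation error and the logarithm of the size of a cover, and then estimate these two quantities.

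\medskip
\noindent{\em Step 1: the likelihood.}
Let $h_1,\dots,h_N$ be fixed functions such that every member of $\mathcal H_n$ is within $1/n$ of one of them in the uniform norm. We show that, for every fixed $h^*\in\mathcal H_n$,
\begin{equation}\label{eq:oracle}
E\,d^2(\widehat g_n,g_0)\le\frac{\|h^*-h_0\|_\infty^2}{4\epsilon}+\frac{4\log N+3}{n}.
\end{equation}
Define
\[
Q(h)=d^2(g_h,g_0)+2\{M_n(g_h)-M_n(g_0)\}.
\]
For $u,v\in[0,1]$ we have $|\sqrt u-\sqrt v|\ge|u-v|/2$, so
\[
\sqrt{uv}+\sqrt{(1-u)(1-v)}
=1-\tfrac12(\sqrt u-\sqrt v)^2-\tfrac12(\sqrt{1-u}-\sqrt{1-v})^2
\le1-\tfrac14(u-v)^2 .
\]
By independence, for fixed $g=g_h$,
\[
E\,e^{n\{M_n(g)-M_n(g_0)\}/2}
=\Bigl[\int\bigl\{\sqrt{gg_0}+\sqrt{(1-g)(1-g_0)}\bigr\}\,dP_W\Bigr]^n
\le e^{-nd^2(g,g_0)/4}.
\]
Thus $Ee^{nQ(h)/4}\le1$, and Jensen's inequality gives
\[
E\max_jQ(h_j)\le\frac4n\log\sum_{j=1}^N Ee^{nQ(h_j)/4}\le\frac{4\log N}{n}.
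\]
Since $0\le G'\le\min(G,1-G,1/4)$, the functions $\log G$ and $\log(1-G)$ are $1$-Lipschitz, and $Q$ is $3$-Lipschitz in the uniform norm. As $M_n(\widehat g_n)\ge M_n(g_{h^*})$, it follows that
\[
d^2(\widehat g_n,g_0)
=Q(\widehat h_n)+2\{M_n(g_0)-M_n(\widehat g_n)\}
\le\max_jQ(h_j)+\frac3n+2\{M_n(g_0)-M_n(g_{h^*})\}.
\]
Taking expectations proves \eqref{eq:oracle}, because $\log x\le x-1$ and $g_0=G\circ h_0$ give
\[
E\{M_n(g_0)-M_n(g_{h^*})\}
\le\int\frac{(g_{h^*}-g_0)^2}{g_{h^*}(1-g_{h^*})}\,dP_W
\le\frac{\|h^*-h_0\|_\infty^2}{8\epsilon}.
\]

\medskip
\noindent{\em Step 2: the approximation.}
We construct, for large $n$, a network $h^*\in\mathcal H_n$ with
\begin{equation}\label{eq:approx}
\|h^*-h_0\|_\infty\lesssim V_n^{-\beta/d}.
\end{equation}
Let $m$ be a positive integer. Constants in this step do not depend on $m$ or $n$. Call a network \emph{small} if its depth and the magnitudes of its parameters are $O(1)$, and it has $O(m^d)$ units and nonzero parameters. The identity $t=t_+-(-t)_+$ carries a value through a layer. Hence composing a bounded number of small networks, or running them in parallel, gives a small network. Summing $m$ copies of this identity shows that a small network can multiply by $m$.

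Given $w\in[0,1]^d$, round every coordinate $w_i$ to $\lfloor mw_i+U\rfloor/m$, using the same uniform variable $U$ on $[0,1)$. The rounded point lies in $\Gamma=\{0,1/m,\dots,1\}^d$ and differs from $w$ by at most $1/m$ in each coordinate. It equals $a\in\Gamma$ exactly when $m(a_i-w_i)\le U<1-m(w_i-a_i)$ for all $i$. This event has probability
\[
\phi_a(w)=m\Bigl\{\frac1m-\max_i(w_i-a_i)_+-\max_i(a_i-w_i)_+\Bigr\}_+ .
\]
Write the Taylor polynomial of $h_0$ at $a$ in ordinary monomials, as $T_a(w)=\sum_{|\alpha|<\beta}c_{a\alpha}w^\alpha$. Its coefficients are bounded uniformly in $a$, and Taylor's formula gives $|T_a(w)-h_0(w)|\lesssim\|w-a\|_\infty^\beta$. Averaging over the rounded point yields, uniformly in $w$,
\begin{equation}\label{eq:taylor}
h_0(w)=\sum_{|\alpha|<\beta}C_\alpha(w)\,w^\alpha+O(m^{-\beta}),
\qquad
C_\alpha=\sum_{a\in\Gamma}c_{a\alpha}\phi_a .
\end{equation}
Each $C_\alpha$ is bounded, being an average of bounded coefficients. It is also computed exactly by a small network. Indeed, since $\max(t,u)=t+(u-t)_+$, each $\phi_a/m$ takes $O(1)$ units with bounded parameters. We run these $(m+1)^d$ networks in parallel, form the linear combination, and multiply by $m$.

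Only the products in \eqref{eq:taylor} remain, and we reduce them to squares. For $t\in[-1,1]$, put
\[
t_0=t,\qquad t_j=\operatorname{dist}(t_{j-1},m^{-j}\mathbb Z),\qquad 1\le j\le J=\lceil\beta/2\rceil,
\]
so that $|t_j|\le m^{-j}$. If $b$ is a point of $m^{-j}\mathbb Z$ nearest to $t_{j-1}$, then
\[
t_j=|t_{j-1}-b|,\qquad t_{j-1}^2-t_j^2=2bt_{j-1}-b^2 .
\]
As functions of $x=t_{j-1}\in[-m^{1-j},m^{1-j}]$, both are continuous and piecewise linear, with at most $4m$ pieces and slopes in $[-2,2]$. Each is therefore a bounded constant plus at most $4m$ terms $\lambda(x-\xi)_+$, with $|\lambda|\le4$ and $|\xi|\le1$. So a small network computes
\[
\sum_{j=1}^J(t_{j-1}^2-t_j^2)=t^2-t_J^2=t^2+O(m^{-\beta}).
\]
For any fixed $K$, the identity
\[
xy=K^2\Bigl\{\Bigl(\frac{x+y}{2K}\Bigr)^2-\Bigl(\frac{x-y}{2K}\Bigr)^2\Bigr\}
\]
now gives a small network that multiplies numbers in $[-K,K]$ with error $O(m^{-\beta})$. The sum in \eqref{eq:taylor} requires a bounded number of products of bounded quantities, so a small network computes it with error $O(m^{-\beta})$. Clip the output to $[-F,F]$ by $t\mapsto(t+F)_+-(t-F)_+-F$, which cannot increase its distance from $h_0$. The result is a small network $h^*$ with $\|h^*-h_0\|_\infty\lesssim m^{-\beta}$.

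To place $h^*$ in $\mathcal H_n$, suppose that it has $r$ affine maps and parameters bounded by an integer $q$; both $r$ and $q$ are $O(1)$. Divide the weights of the $l$th map by $q$ and its biases by $q^l$. By homogeneity, the new network computes $u=h^*/q^r$, and its parameters lie in $[-1,1]$. Replace its output by a hidden layer holding $q^r$ copies each of $u_+$ and $(-u)_+$. Carry these through identity layers up to depth $D_n$, and output their signed sum, which is $h^*$. This network has width $O(m^d)$ and $O(m^d+D_n)$ nonzero parameters. Since $D_n\to\infty$ and $D_n=o(V_n)$, it belongs to $\mathcal H_n$ for large $n$ if $m=\lfloor cV_n^{1/d}\rfloor$ with $c>0$ small enough. This proves \eqref{eq:approx}.

\medskip
\noindent{\em Step 3: the cover.}
Put $L=D_n+1$, $R=1+\max(p_n,d)$ and $\eta=1/(nLR^L)$. Given a network in $\mathcal H_n$, pad its hidden layers with zeros to width $p_n$, and round each parameter toward zero to a multiple of $\eta$. By induction, the values in layer $l$ of either network are at most $R^l$ in magnitude. The largest difference $e_l$ between corresponding values thus satisfies
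\[
e_0=0,\qquad e_l\le Re_{l-1}+\eta R^l ,
\]
whence $e_L\le L\eta R^L=1/n$. The rounded networks can therefore serve as $h_1,\dots,h_N$. Each is specified by a list of $s_n$ positions and values, with zero values allowed. There are at most $LR^2$ positions and $3/\eta$ values, so
\begin{equation}\label{eq:cover}
\log N\le s_n\log(3nL^2R^{L+2})\lesssim s_nD_n\log n\lesssim V_n(\log n)^3 .
\end{equation}

\medskip
\noindent{\em Step 4: the rate.}
Inserting \eqref{eq:approx} and \eqref{eq:cover} into \eqref{eq:oracle} gives \eqref{eq:risk}. For the stated choice of $V_n$, both terms of \eqref{eq:risk} are $O[\{(\log n)^4/n\}^{2\beta/(2\beta+d)}]$, and Markov's inequality gives the rate in probability. If $\beta>d/2$, then $\beta/(2\beta+d)>1/4$, so this rate is $o(n^{-1/4})$. \hfill$\square$

\medskip
Step 1 uses no property of networks. The conclusion therefore holds for any sieve satisfying \eqref{eq:approx} and $\log N\lesssim V_n(\log n)^3$. This includes every sieve with the approximation and entropy bounds invoked by \citet{wu}, whatever its architecture. Moreover, taking $V_n\asymp\{n/(\log n)^3\}^{d/(2\beta+d)}$ in \eqref{eq:risk} lowers the exponent of the logarithm from $4\beta/(2\beta+d)$ to $3\beta/(2\beta+d)$.

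\end{document}
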